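# Minimax Simultaneous Inference for Conditional Average Treatment Effects at Every Covariate Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how narrow a simultaneous confidence band for the conditional average treatment effect can be given the covariates that were actually observed. The result holds in finite samples and for every arrangement of the covariates. The propensity score and the control regression may have any positive Hölder smoothness, and the effect is at least as smooth as the control regression. The optimal width is governed by a convex program over matrices, whose solution also yields the band. For the converse, I turn a dual solution of the program into a least favorable prior under which the treatments follow an Ising model. If the two nuisance functions are equally smooth, or both are at most Lipschitz, the program reduces to an explicit formula in leave-one-out interpolation errors or nearest neighbor distances. For a constant effect, this formula gives the minimax interval length up to constants.

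## 1 Introduction

Juergens (2024) proposes confidence bands for the conditional average treatment effect (CATE) that combine the two-scale nearest neighbor weights of Demirkaya et al. (2024) with the resampling approach of Ritzwoller and Syrgkanis (2024). The bias correction relies on a smooth covariate density, and the errors in the estimated nuisance functions must be negligible. Juergens (2026) gives sufficient conditions for pointwise inference with nearest neighbor weights.

A more basic question lies behind these proposals. Nearest neighbor methods are attractive because they respond to where the observations happen to lie. Given the locations $x_1,\dots,x_n$, how narrow can a valid band be, and do comparisons between neighbors achieve that width?

I define a number $\Omega$ that depends only on the locations and the model constants, and prove that for every design the minimax width $\mathcal R$ satisfies

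$$
\Omega/\log n\;\lesssim\;\mathcal R\;\lesssim\;\Omega\log n. \tag{1.1}
$$

The design may contain ties, clusters, holes or lower-dimensional pieces. The band that attains the upper bound estimates neither a density nor a nuisance function.

The sharpest existing results concern particular design models. Building on Robins et al. (2008), Kennedy et al. (2024) find the pointwise minimax rate for random covariates whose density can be estimated accurately. Liu and Neykov (2026) obtain the corresponding sup-norm rate. Hou and Li (2026) find the pointwise exponent when the density is only bounded above and below. Gao and Han (2020) treat shifted grids and random designs, and Wang et al. (2008) solve a related variance problem on a grid. None of these gives the difficulty of an arbitrary given design.

Armstrong and Kolesár (2021) do obtain optimal intervals for each design, using the modulus of continuity of Donoho (1994). However, they also condition on the treatments. This makes the problem linear, but smoothness of the propensity score then plays no role. I condition only on the covariates, so the bias is a product of two unknown functions. Equation 1.1 is a counterpart of Donoho's theory for this doubly robust problem.

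The main difficulty is the lower bound. Convex duality shows that no statistic bilinear in treatments and outcomes can do better, as in the analysis of quadratic estimators by Donoho and Nussbaum (1990). That alone says nothing about other statistics, and quadratic estimators can be polynomially suboptimal in other models (Cai and Low 2005). I close this gap with a prior under which the outcomes are exactly Gaussian given the binary treatments.

Three borrowed ideas enter the argument. The prior uses the Hubbard–Stratonovich representation of the Ising model, as in Bauerschmidt and Bodineau (2019). Gaussian randomization of a semidefinite solution appears in Juditsky and Nemirovski (2018). The geometry of arbitrary designs is handled by the finiteness theorem of Fefferman (2005).

Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 treat pointwise and uniform inference. Section 6 relates the answer to nearest neighbors. All proofs are in the appendices.

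### 1.1 Notation

I write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A function is identified with its vector of values at the design points under consideration. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the quantities $d,\alpha,\beta,\gamma,L,\mathfrak p,\delta$ of Section 2. They never depend on $n$ or on the design.

For $s>0$, $\underline s=\lceil s\rceil-1$ and $f:\mathbb R^d\to\mathbb R^N$, let

$$
\|f\|_s=\max\left\{\max_{|j|\le\underline s}\sup_x|\partial^jf(x)|,\ \max_{|j|=\underline s}\sup_{x\ne y}\frac{|\partial^jf(x)-\partial^jf(y)|}{|x-y|^{s-\underline s}}\right\},\qquad \|f\|_{s,h}=\|f(h\,\cdot)\|_s. \tag{1.2}
$$

I use the following standard facts, whose constants do not depend on $N$.

- If $\lambda\le h$, then $\|f\|_{s,\lambda}\le\|f\|_{s,h}\le(h/\lambda)^s\|f\|_{s,\lambda}$. If $s'\le s$, then $\|f\|_{s',h}\lesssim\|f\|_{s,h}$.
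- For scalar $\psi$, $\|\psi f\|_{s,h}\lesssim\|\psi\|_{s,h}\|f\|_{s,h}$. If $\|\psi\|_s\le1$, then $\|\tanh\psi\|_s\lesssim\|\psi\|_s$.
- If $\|f\|_s\lesssim1$, then on a cube of side $h\le1$ the function $f$ equals a polynomial of degree less than $s$ plus a function $r$ with $\|r\|_{s,h}\lesssim h^s$. This is Taylor's theorem followed by a smooth cutoff.

Boundaries of dyadic cubes are assigned so that the cubes of each size partition $[0,1]^d$.

## 2 Setup

**Assumption 1** (Fixed-Design Treatment Effect DGP).
*Let $n\ge2$ and let $x_1,\dots,x_n\in[0,1]^d$ be arbitrary, with repetitions allowed. The pairs $(W_i,\varepsilon_i)$ are independent, and*

$$
Y_i=\mu(x_i)+W_i\,\tau(x_i)+\varepsilon_i,\qquad W_i\sim\mathrm{Bern}(\pi(x_i)),\qquad \mathbb E[e^{u\varepsilon_i}\mid W_i]\le e^{u^2/2}\ \text{ for all } u\in\mathbb R. \tag{2.1}
$$

The error law may depend on $i$ and $W_i$. Under unconfoundedness, $\tau$ is the CATE. If the covariates are sampled, all statements are conditional on them.

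**Assumption 2** (Smoothness and Overlap).
*For known $\alpha,\beta,L>0$, $\gamma\ge\beta$ and $\mathfrak p\in(0,1/2)$,*

$$
\|\pi-1/2\|_\alpha\le L,\qquad\|\mu\|_\beta\le L,\qquad\|\tau\|_\gamma\le L,\qquad\mathfrak p\le\pi\le1-\mathfrak p. \tag{2.2}
$$

The restriction $\gamma\ge\beta$ costs nothing when both potential outcome regressions are $\beta$-smooth. Some knowledge of smoothness is unavoidable for honest inference (Low 1997).

Let $\mathbf P$ be the family of laws satisfying both assumptions, and fix $\delta\in(0,1/4]$. An interval or band is *honest* if it covers its target with probability at least $1-\delta$ under every $P\in\mathbf P$. For a band, the target is the entire function $\tau$ on $[0,1]^d$. The object of interest is

$$
\mathcal R=\mathcal R(x_1,\dots,x_n)=\inf_{\text{honest bands }\widehat{\mathcal C}}\ \sup_{P\in\mathbf P}\ \mathbb E_P\sup_{x\in[0,1]^d}\operatorname{length}\widehat{\mathcal C}(x). \tag{2.3}
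$$

## 3 A Design-Dependent Bilinear Estimator

### 3.1 The Confounding Modulus

Let $B$ be a cube of side $h\le1$, let $I_B=\{i:x_i\in B\}$ and let $m=|I_B|$. Vectors associated with $B$ are indexed by $I_B$.

Consider a statistic $W^TAY$ with $\operatorname{tr}A=1$. Its diagonal terms carry the treatment effect. Confounding contributes the bias $\pi^TA\mu$, while the noise depends on $\|A\|_F$, $|A\mu|$ and $|A^T\pi|$. The next definition charges for all four.

**Definition 1** (Confounding Modulus).
*Let $\mathcal F_s$ be the set of $m\times N$ matrices, with $N$ arbitrary, whose rows are $f(x_i)^T$ for some $f:\mathbb R^d\to\mathbb R^N$ with $\|f\|_{s,h}\le h^s$. Let $\mathcal F_s^+=\{F+U:F\in\mathcal F_s,\ \|U\|_F\le1\}$. For an $m\times m$ matrix $A$, define*

$$
\mathfrak c(A)=\|A\|_F+\sup_{F\in\mathcal F_\alpha^+,\ G\in\mathcal F_\beta^+}\operatorname{tr}(F^TAG),\qquad \omega(B)=\min_{\operatorname{tr}A=1}\mathfrak c(A), \tag{3.1}
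$$

*where $F$ and $G$ have the same number of columns. Set $\omega(B)=\infty$ if $m=0$.*

A vector belongs to these sets if it does so as a one-column matrix. The function $\mathfrak c$ is a norm, and

$$
\omega(B)\ge m^{-1/2},\qquad \omega(B)\,|\operatorname{tr}A|\le\mathfrak c(A)\quad\text{for every }A. \tag{3.2}
$$

**Remark 1** (Computation).
By Whitney's extension theorem (Stein 1970, Chapter VI), the constraint on $f$ is equivalent, up to constants, to $O(m^2)$ bounds on Euclidean norms of linear combinations of its derivatives at the design points. After squaring, these bounds are linear in a Gram matrix. The supremum in Equation 3.1 is therefore within a constant factor of a semidefinite program of polynomial size. This is the reason for allowing vector-valued $f$. Constant-factor approximations suffice in all proofs.

### 3.2 The CATE Estimator

Let $V\subset\mathbb R^{I_B}$ consist of the values of polynomials of degree at most $\lceil\alpha\rceil+\lceil\gamma\rceil$. Let $A_B$ minimize $\mathfrak c(A)$ subject to

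$$
\operatorname{tr}A=1,\qquad Ag=A^Tg=0\quad\text{for all }g\in V. \tag{3.3}
$$

Lemma A.5 shows that this is feasible when $\omega(B)$ is small. Fix a power of two $J$, large enough in terms of the model constants as specified in Appendix C.

**Definition 2** (Local Resolution).
*A dyadic cube $Q$ of side $H$ is resolved if each of its $J^d$ dyadic subcubes $B$ of side $h=H/J$ satisfies $\omega(B)\le h^\gamma$. Let $\varrho(x)$ be the side of the smallest resolved cube containing $x$, or $1$ if there is none. Set*

$$
\Omega=\max_{x\in[0,1]^d}\varrho(x)^\gamma. \tag{3.4}
$$

By Equation 3.2, $\varrho(x)^\gamma\ge n^{-1/2}$.

**Definition 3** (Bilinear CATE Estimator).
*For each resolved $Q$, let $\widehat q_Q$ minimize*

$$
\max_B\ \left|W^TA_B(Y-W\circ q)\right| \tag{3.5}
$$

*over polynomials $q$ of degree less than $\gamma$, where $B$ ranges over the $J^d$ subcubes. Set $\widehat\tau(x)=\widehat q_Q(x)$ for the smallest resolved $Q$ containing $x$, and $\widehat\tau(x)=0$ if there is none.*

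The cubes and matrices depend only on the covariates. Once they are available, Equation 3.5 is a linear program of fixed size.

## 4 Pointwise Inference

The first result shows that the modulus limits every procedure, whether bilinear or not.

**Theorem 4.1** (Pointwise Lower Bound).
*Let $B\subset[0,1]^d$ be a cube with side $h$ and center $x_B$. Every honest interval $\widehat C$ for $\tau(x_B)$ satisfies*

$$
\sup_{P\in\mathbf P}\mathbb E_P\operatorname{length}\widehat C\ \gtrsim\ \frac{\omega(B)\wedge h^\gamma}{\log n}. \tag{4.1}
$$

In the partially linear model, a single value of the modulus describes the problem.

**Theorem 4.2** (Constant Treatment Effects).
*Restrict $\mathbf P$ to laws with constant $\tau$, and let $\mathcal R_0$ be the minimax expected length of an honest interval for $\tau$. With $\omega_0=\omega([0,1]^d)\wedge1$, every design satisfies*

$$
\omega_0/\log n\ \lesssim\ \mathcal R_0\ \lesssim\ \omega_0. \tag{4.2}
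$$

## 5 Uniform Inference

The following is the main result.

**Theorem 5.1** (Minimax Confidence Band at Every Design).
*Under Assumptions 1 and 2, the following statements hold for every $n\ge2$ and every design.*

1. *For a suitable constant $C$, the following band is honest:*
$$
\widehat{\mathcal C}(x)=\widehat\tau(x)\pm C\varrho(x)^\gamma\log\big(e/\varrho(x)\big),\qquad x\in[0,1]^d. \tag{5.1}
$$
2. *For every $x$ there is a point $x'$ with $\|x'-x\|_\infty\le\varrho(x)$ such that every honest interval for $\tau(x')$ has worst-case expected length at least $c\varrho(x)^\gamma/\log n$.*
3. *Consequently, $\Omega/\log n\lesssim\mathcal R\lesssim\Omega\log n$.*

The second statement is local. Wherever the band is wide, even a pointwise interval must be nearly as wide at some nearby point.

## 6 Nearest Neighbors and Particular Designs

### 6.1 An Explicit Form of the Modulus

Fix $B$, and let $k$ be the constant of Theorem A.1. For $s\in\{\alpha,\beta\}$, define

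$$
[z]_s=\sup\{|z^Tg|:g\in\mathcal F_s\text{ a vector}\},\qquad e_i^s=\inf\{[z]_s:z_i=1,\ z\text{ has at most }k\text{ nonzero entries}\}. \tag{6.1}
$$

Thus $e_i^s\le h^s$ is the worst-case error of predicting an $s$-smooth function at $x_i$ linearly from at most $k-1$ other units. Let $\chi_i=e_i^\alpha e_i^\beta$, order these products as $\chi_{(1)}\le\dots\le\chi_{(m)}$, and set

$$
\underline\omega(B)=\min_{1\le j\le m}\left\{\chi_{(j)}+j^{-1/2}\right\}, \tag{6.2}
$$

with $\underline\omega(B)=\infty$ if $m=0$.

**Theorem 6.1** (Nearest Neighbor Form of the Modulus).

1. *For all $\alpha$ and $\beta$, $\omega(B)\gtrsim\underline\omega(B)$.*
2. *If $\alpha=\beta$ or $\alpha\vee\beta\le1$, then $\omega(B)\asymp\underline\omega(B)$. In the second case $\chi_i=\mathfrak d_i^{\alpha+\beta}$, where $\mathfrak d_i$ is the distance from unit $i$ to its nearest neighbor in $B$, capped at $h$.*
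3. *The lower bounds of Theorems 4.1 and 4.2 hold without the factor $\log n$ if $\omega$ is replaced by $\underline\omega$.*

*In particular, in the cases of part 2, $\mathcal R_0\asymp\underline\omega([0,1]^d)$ and $\Omega\lesssim\mathcal R\lesssim\Omega\log n$.*

For nuisance functions that are at most Lipschitz, the nearest neighbor distances therefore determine the attainable precision. The proof builds a near-optimal matrix from the differences between the best-matched units and their nearest neighbors.

### 6.2 Regular and Sampled Designs

In this subsection, constants may also depend on the stated design conditions. Write

$$
s_0=\alpha+\beta,\qquad s_1=(\alpha\wedge1)+(\beta\wedge1),\qquad r_0=\frac{\gamma}{2\gamma+d},\qquad r_1=\frac{s_0+s_1}{d+s_1/r_0}. \tag{6.3}
$$

**Corollary 6.2** (Regular Designs).
*If the design points are separated by at least $cn^{-1/d}$ and every subcube of side $Cn^{-1/d}$ contains one, then $\Omega\asymp n^{-s_0/d}+n^{-r_0}$.*

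**Corollary 6.3** (Sampled Designs).
*If the design points are drawn independently from a density bounded above and away from zero on $[0,1]^d$, then*

$$
-\frac{\log\mathcal R(x_1,\dots,x_n)}{\log n}\ \longrightarrow_p\ r_0\wedge r_1. \tag{6.4}
$$

This is the exponent that Hou and Li (2026) find for the worst rough density, and the upper bound uses their two-scale contrasts. The corollary shows that it also governs conditional inference at a typical sample from every such density, including the uniform one.

Under a uniform density and $s_0/d<r_0$, the unconditional pointwise exponent is $2s_0/(d+s_0/r_0)$ (Kennedy et al. 2024; Hou and Li 2026). This exceeds $r_1$ exactly when $\alpha\vee\beta>1$. In that regime, requiring validity given the covariates has a polynomial cost.

## 7 Conclusion

One convex program describes how well treatment effects can be inferred from a given set of covariates. Its primal solution gives an honest band, and its dual solution gives a lower bound against all procedures.

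In general, the bounds on $\mathcal R$ differ by a factor of order $\log^2n$, and I have not determined the exact logarithm. The constants are not tuned for applications. The theory concerns effects conditional on all adjustment variables, with known smoothness.

## A Useful Results

Throughout this appendix, $B$ is a cube of side $h\le1$ with $m\ge1$, and $s\in\{\alpha,\beta\}$.

**Theorem A.1** (Finiteness Principle - Fefferman (2005)).
*There are $k\ge2$ and $C$, depending only on $d$ and $s$, with the following property. Let $g$ be a real function on a finite set $E\subset\mathbb R^d$. If its restriction to each subset of at most $k$ points has an extension with $\|\cdot\|_s\le1$, then $g$ has an extension with $\|\cdot\|_s\le C$.*

For $s\le1$, this is the elementary McShane extension, with $k=2$. I fix one $k$ that works for both exponents.

For $T\subset I_B$, let $K_T$ be the set of restrictions to $T$ of vectors in $\mathcal F_s$. It is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem. After rescaling, Theorem A.1 states that

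$$
g_T\in K_T\ \text{ for all }|T|\le k\quad\Longrightarrow\quad g\in C\mathcal F_s. \tag{A.1}
$$

Ties cause no difficulty, since the subsets of size two force equal values at repeated points. Note also that if $F$ belongs to $\mathcal F_s$ or $\mathcal F_s^+$, then so does $F\xi$ for every unit vector $\xi$.

**Lemma A.2** (Membership in $\mathcal F_s$).

1. *If $|g_i|\le e_i^s$ for all $i$, then $g\in C\mathcal F_s$.*
2. *Let $F\in\mathcal F_s$, and let $\zeta$ satisfy $\mathbb E e^{u^T\zeta}\le e^{|u|^2/2}$ for all $u$. Then $F\zeta\in C\sqrt{\log n}\,\mathcal F_s$ with probability at least $0.99$.*

*Proof.* Write $\mathbf 1_i$ for the $i$th coordinate vector. Let $i\in T$ and $|T|\le k$. Every $z$ supported on $T$ satisfies $|g_iz_i|\le e_i^s|z_i|\le[z]_s$. By the bipolar theorem, $g_i\mathbf 1_i\in K_T$. Hence $g_T\in kK_T$, and Equation A.1 gives part 1.

For part 2, $(F\zeta)_T$ lies in the span of $K_T$, which has dimension at most $k$. Take a $1/2$-net of the dual unit ball on this span. The gauge of $K_T$ is then at most twice the maximum of at most $5^k$ functionals $z$, each with $[z]_s\le1$. Each of them satisfies $|F^Tz|\le1$, so $z^TF\zeta$ is sub-Gaussian with parameter one. A union bound over at most $(5n)^k$ functionals and Equation A.1 complete the proof. ■

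**Lemma A.3** (From Sparse Contrasts to a Matrix).
*Let $R\subset I_B$ be nonempty. Suppose that each $i\in R$ has a vector $z^i$ with $z_i^i=1$, at most $k'\lesssim1$ nonzero entries, and $[z^i]_\beta\le\rho_\beta$. Let $\rho_\alpha$ be either $h^\alpha$ or an upper bound on all $[z^i]_\alpha$. If $\rho_\alpha,\rho_\beta\lesssim1$, then*

$$
\omega(B)\lesssim\rho_\alpha\rho_\beta+|R|^{-1/2}. \tag{A.2}
$$

*Proof.* Join distinct $i,j\in R$ if $z_j^i\ne0$ or $z_i^j\ne0$. This graph has at most $(k'-1)|R|$ edges. By Turán's theorem it has an independent set $R'$ of size $p\ge|R|/(2k')$.

Let $Z$ have the columns $z^i$, $i\in R'$. Its rows indexed by $R'$ form an identity matrix, so $Z^TZ\succeq I$. Put $\Pi=Z(Z^TZ)^{-1}Z^T$. For $G\in\mathcal F_\beta$,

$$
\|\Pi G\|_F\le\|Z^TG\|_F\le\rho_\beta\sqrt p.
$$

For $F\in\mathcal F_\alpha$, the same argument gives $\|\Pi F\|_F\le\sqrt p\,\max_i[z^i]_\alpha$. Also $\|\Pi F\|_F\le h^\alpha\sqrt{k'p}$, because the range of $\Pi$ is supported on at most $k'p$ coordinates. The matrix $A=\Pi/p$ has trace one, and

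$$
\mathfrak c(A)\le p^{-1/2}+p^{-1}\big(\rho_\alpha\sqrt{k'p}+1\big)\big(\rho_\beta\sqrt p+1\big).\qquad ■
$$

**Lemma A.4** (Small Vectors Are Almost Smooth).
*Let $t=\omega(B)\wedge1$. There is a set $R\subset I_B$ with $|R|\lesssim t^{-2}$ such that every $g$ with $\|g\|_\infty\le t$ that vanishes on $R$ lies in $C\mathcal F_\beta$. Moreover, every $g$ with $\|g\|_\infty\le t$ lies in $C\mathcal F_\beta^+$.*

*Proof.* Take $R=\{i:e_i^\beta<ct\}$ with $c\le1$. If $R$ is nonempty, Lemma A.3 gives $t\le C(ct+|R|^{-1/2})$. Choosing $c$ small yields $|R|\lesssim t^{-2}$. Lemma A.2 then gives the first claim. The second follows because $|g_R|\le t\sqrt{|R|}\lesssim1$. ■

**Lemma A.5** (Properties of $A_B$).
*There is $c_0\in(0,1]$ such that, if $\omega=\omega(B)\le c_0$, then $A=A_B$ exists and has the following properties, with $\kappa=\alpha\wedge\beta$.*

1. *$\mathfrak c(A)\lesssim\omega$, and $|\pi^TA\mu|+|A^T\pi|+|A\mu|\lesssim\omega$.*
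2. *$|\operatorname{tr}(A\operatorname{diag}\psi)|\lesssim\|\psi\|_{\kappa,h}$ for every scalar function $\psi$.*
3. *$|Ag|+|\pi^TAg|\lesssim\operatorname{dist}_\infty(g,V)$ for every vector $g$.*

*Proof.* Let $p=\dim V\lesssim1$. Norm $\mathbb R^{I_B}$ by taking the vectors in $\mathcal F_s^+$ as its unit ball. By Auerbach's lemma, there is a projection $P_s$ onto $V$ with norm at most $p$.

For $F\in\mathcal F_s^+$, the matrix $P_sF$ has rank at most $p$. It therefore equals $\sum_l(P_sF\xi_l)\xi_l^T$ for at most $p$ orthonormal vectors $\xi_l$. Each term lies in $p\mathcal F_s^+$, so $(I-P_s)F\in(1+p^2)\mathcal F_s^+$.

Let $A^0$ attain $\omega$, and put $A^1=(I-P_\alpha)^TA^0(I-P_\beta)$. This matrix annihilates $V$ on both sides. The supremum in Equation 3.1 is at most $C\omega$ for $A^1$, and hence so is its operator norm. The difference $A^1-A^0$ has rank at most $2p$ and operator norm at most $C\omega$. Thus $\|A^1\|_F\lesssim\omega$ and $|\operatorname{tr}A^1-1|\lesssim\omega$.

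For small $c_0$, the matrix $A^1/\operatorname{tr}A^1$ is feasible in Equation 3.3 and has cost at most $C\omega$. Taylor's theorem gives $\pi\in V+C\mathcal F_\alpha$ and $\mu\in V+C\mathcal F_\beta$. Both sets $\mathcal F_s^+$ contain all unit vectors, so part 1 follows.

If $\kappa=\beta$, the product inequality gives $\mathfrak c(A\operatorname{diag}\psi)\lesssim\|\psi\|_{\kappa,h}\,\mathfrak c(A)$. If $\kappa=\alpha$, the same bound holds for $(\operatorname{diag}\psi)A$. Equation 3.2 and part 1 give part 2.

For part 3, subtract from $g$ a closest element of $V$. By Lemma A.4, the remainder lies in $C\omega^{-1}\operatorname{dist}_\infty(g,V)\,\mathcal F_\beta^+$. Now use $\mathfrak c(A)\lesssim\omega$. ■

**Lemma A.6** (Concentration).
*In the setting of Lemma A.5, let $v=\pi(1-\pi)$ and $\ell\ge1$, and fix a vector $g$. With probability at least $1-Ce^{-\ell}$,*

$$
|W^TA(\mu+\varepsilon)|\lesssim\ell\omega, \tag{A.3}
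$$

$$
\left|W^TA(W\circ g)-\operatorname{tr}\big(A\operatorname{diag}(v\circ g)\big)\right|\lesssim\ell\left\{\omega\|g\|_\infty+\operatorname{dist}_\infty(\pi\circ g,V)\right\}. \tag{A.4}
$$

*Proof.* The vector $\eta=W-\pi$ has independent, centered and bounded entries. For fixed $u$ and $M$, the inequalities of Hoeffding and Hanson–Wright (Rudelson and Vershynin 2013) give

$$
|u^T\eta|\lesssim\sqrt\ell\,|u|,\qquad|\eta^TM\eta-\mathbb E\,\eta^TM\eta|\lesssim\ell\|M\|_F,
$$

each with probability at least $1-2e^{-\ell}$.

By Lemma A.5, $|W^TA\mu|\lesssim\sqrt\ell\,\omega$. Taking $M=AA^T$ also gives $|A^TW|\lesssim\sqrt\ell\,\omega$. Conditionally on $W$, the errors are independent and sub-Gaussian, so $|W^TA\varepsilon|\le\sqrt{2\ell}\,|A^TW|$ with probability at least $1-2e^{-\ell}$. This proves Equation A.3.

For Equation A.4, expand

$$
W^TA(W\circ g)=\eta^TA(\eta\circ g)+\pi^TA(\eta\circ g)+\eta^TA(\pi\circ g)+\pi^TA(\pi\circ g).
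$$

The mean of the first term is the stated trace. Its deviation and the second term are at most $C\ell\omega\|g\|_\infty$. Part 3 of Lemma A.5 bounds the last two terms by $C\sqrt\ell\operatorname{dist}_\infty(\pi\circ g,V)$. ■

## B Proofs for Results in Section 4

**Lemma B.1** (Least Favorable Priors).
*Let $B$ have side $h\le1$. Let $0\le\varphi\le1$ vanish at all design points outside $B$ and satisfy $\|\varphi\|_{\alpha\vee\gamma,h}\lesssim1$. Put $t=(\omega(B)\wedge h^\gamma)/2$. There are two priors on $\mathbf P$, under which $\tau=ct\varphi^2/\log n$ and $\tau=-ct\varphi^2/\log n$ respectively, whose mixture laws are within total variation distance $1/4$.*

*Proof.* The case $m=0$ is immediate, so assume $m\ge1$.

*Step 1: Duality.* Consider the set

$$
\mathcal K=\{E+FG^T:\|E\|_F\le1,\ F\in\mathcal F_\alpha^+,\ G\in\mathcal F_\beta^+\}.
$$

It is convex, because the concatenation $(\sqrt\lambda F_1,\sqrt{1-\lambda}F_2)$ of two members of $\mathcal F_s^+$ is again a member. It contains a neighborhood of zero, and its support function is $\mathfrak c$. By Equation 3.2, $\omega(B)I$ lies in its closure. Since $t<\omega(B)$, it follows that $tI\in\mathcal K$.

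Let $\Phi=\operatorname{diag}\varphi$. Transposing a representation of $tI$ and multiplying it by $\Phi$ on both sides gives

$$
D:=t\Phi^2=E+(G+\widetilde U)(F+U)^T. \tag{B.1}
$$

Here $F=\Phi F_0$ and $G=\Phi G_0$, with $F_0\in\mathcal F_\alpha$ and $G_0\in\mathcal F_\beta$. The matrices $E,U,\widetilde U$ have Frobenius norm at most one. Define

$$
\Gamma=(I+F^TF)^{-1},\qquad K=(I+FF^T)^{-1}.
$$

Then $\Gamma F^T=F^TK$ and $F\Gamma F^T=I-K$. The operator norms of $K$, $I-K$ and $F^TK$ are at most one.

*Step 2: Treatments.* Let $a=c_1/\sqrt{\log n}\le1/2$, where $c_1$ will be chosen small. Draw $\zeta$ from the density proportional to

$$
\exp\left(-\tfrac12\zeta^T\Gamma^{-1}\zeta\right)\prod_{i\in I_B}\cosh\theta_i,\qquad\theta=aF\zeta. \tag{B.2}
$$

Set $\pi(x_i)=(1+\tanh\theta_i)/2$ and $S_i=2W_i-1$. Given $\zeta$, the probability of $S$ is $\prod_i e^{\theta_iS_i}/(2\cosh\theta_i)$. The hyperbolic cosines cancel in the joint density, so

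$$
\zeta\mid S\ \sim\ \mathcal N(aF^TKS,\ \Gamma). \tag{B.3}
$$

The marginal law of $S$ is the Ising model proportional to $\exp\{a^2S^T(I-K)S/2\}$.

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2\Psi)^{-1}\nabla f]$ under a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$. For Equation B.2,

$$
\nabla^2\Psi\succeq I+(1-a^2)F^TF\succeq I+\tfrac34F^TF.
$$

The same bound holds for every exponential tilt. The logarithmic moment generating function of $\zeta$ therefore has Hessian at most $I$. Since the density is even, $\mathbb Ee^{u^T\zeta}\le e^{|u|^2/2}$.

The inequality also gives $\operatorname{Var}(u^T\tanh\theta)\le\frac43a^2|u|^2\le|u|^2$. Furthermore, $\mathbb ES=0$ and $\operatorname{Var}(u^TS\mid\zeta)\le|u|^2$. Hence

$$
\mathbb E[SS^T]\preceq2I. \tag{B.4}
$$

*Step 3: Outcomes.* Take $R$ from Lemma A.4. Write $D=D_R+D_0$, where $D_R$ retains the diagonal entries in $R$. Then $\|D_R\|_F\le t\sqrt{|R|}\lesssim1$.

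Draw an independent standard normal vector $\zeta^*$. For $\sigma\in\{-1,1\}$, set

$$
\nu=-a(G+D_0F)\zeta+aG\zeta^*,\qquad\tau=2\sigma a^2t\varphi^2,\qquad\mu(x_i)=\sigma\nu_i-\tau(x_i)/2. \tag{B.5}
$$

Let the errors be standard normal and independent of everything else. At design points outside $B$, set $\pi=1/2$ and $\mu=0$. These units are independent of those in $B$, and their law does not depend on $\sigma$.

Inside $B$, we have $Y=\sigma(\nu+a^2DS)+\varepsilon$. By Equation B.3, $Y$ is Gaussian given $S$. Its covariance $\Sigma\succeq I+a^2GG^T$ does not depend on $\sigma$. Its mean is $\sigma b(S)$, where Equation B.1 gives

$$
\begin{aligned}
b(S)&=a^2\left[D-GF^TK-D_0(I-K)\right]S=a^2\left[M+GU^TK\right]S,\\
M&=D_R(I-K)+\big(E+\widetilde UF^T+\widetilde UU^T\big)K.
\end{aligned} \tag{B.6}
$$

The norm bounds above imply $\|M\|_F\lesssim1$. Moreover, $\Sigma^{-1/2}$ and $a\Sigma^{-1/2}G$ have operator norm at most one. The law of $S$ does not depend on $\sigma$. By Equation B.4, the Kullback–Leibler divergence between the two mixtures is thus

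$$
2\,\mathbb E\left[b(S)^T\Sigma^{-1}b(S)\right]\le4a^4\,\mathbb E|MS|^2+4a^2\,\mathbb E|U^TKS|^2\lesssim a^2. \tag{B.7}
$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $0.1$.

*Step 4: Membership in the model.* By Lemma A.2, with probability at least $0.97$,

$$
aF_0\zeta\in Cc_1\mathcal F_\alpha,\qquad aG_0\zeta\in Cc_1\mathcal F_\beta,\qquad aG_0\zeta^*\in Cc_1\mathcal F_\beta. \tag{B.8}
$$

On this event, the vector $aD_0F_0\zeta$ vanishes on $R$ and has sup norm at most $Cc_1t$. By Lemma A.4, it lies in $Cc_1\mathcal F_\beta$.

Since $D_0$ and $\Phi$ commute, $\theta$ and $\nu$ are the values of functions $\varphi f$ and $\varphi g$ with $\|f\|_{\alpha,h}\lesssim c_1h^\alpha$ and $\|g\|_{\beta,h}\lesssim c_1h^\beta$. Consequently,

$$
\|\varphi f\|_\alpha+\|\varphi g\|_\beta\lesssim c_1,\qquad\|\tau\|_\beta\lesssim\|\tau\|_\gamma\lesssim a^2th^{-\gamma}\lesssim c_1^2.
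$$

For small $c_1$, the functions $\pi=(1+\tanh(\varphi f))/2$, $\mu=\sigma\varphi g-\tau/2$ and $\tau$ satisfy Assumption 2. Condition both priors on the event in Equation B.8. This moves each mixture by at most $0.03$ in total variation, which completes the proof. ■

*Proof of Theorem 4.1.* Let $\varphi$ be a rescaled smooth bump supported in the interior of $B$, with $\varphi(x_B)=1$. Apply Lemma B.1. Under either mixture, an honest interval contains both values $\pm ct/\log n$ with probability at least $1-2\delta-1/4\ge1/4$. This gives the claim. ■

*Proof of Theorem 4.2.* The lower bound follows in the same way with $B=[0,1]^d$ and $\varphi\equiv1$.

For the upper bound, fix a small constant $h$. Choose smooth functions $\varphi_1,\dots,\varphi_p$ with $\sum_l\varphi_l^2=1$ on $[0,1]^d$, each supported in a cube $B_l$ of side $h$. Let $A$ attain $\omega([0,1]^d)$, and put $\Phi_l=\operatorname{diag}\varphi_l$.

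For some $l$, $\operatorname{tr}(\Phi_lA\Phi_l)\ge1/p$. By the product inequality, the cost of $\Phi_lA\Phi_l$ on $B_l$ is at most $C_h\mathfrak c(A)$. Thus $B=B_l$ satisfies $\omega(B)\le pC_h\,\omega([0,1]^d)$.

Suppose that $\omega_0$ is below a sufficiently small constant. On $B$, the function $v$ equals a constant of at least $\mathfrak p/2$ plus a function with $\|\cdot\|_{\kappa,h}\lesssim h^{\alpha\wedge1}$. Apply Lemmas A.5 and A.6 with $g\equiv1$ and $\ell=\log(C/\delta)$. With probability at least $1-\delta$,

$$
W^TA_BW\ge\mathfrak p/2-C\{h^{\alpha\wedge1}+\omega(B)\}\ge\mathfrak p/4,\qquad|W^TA_B(\mu+\varepsilon)|\lesssim\omega(B).
$$

Here $h$ is chosen first and the threshold for $\omega_0$ second. On this event, $W^TA_BY/W^TA_BW$ is within $C\omega_0$ of $\tau$. If $\omega_0$ exceeds the threshold, use the interval $[-L,L]$. ■

## C Proofs for Results in Section 5

*Proof of Theorem 5.1.* Until $J$ is fixed below, no constant depends on it. Assume $J^{-\gamma}\le c_0$, so that all required matrices exist.

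For a resolved cube $Q$ of side $H=Jh$, write $\tau=q_Q+r_Q$ on $Q$, where $q_Q$ has degree less than $\gamma$ and $\|r_Q\|_{\gamma,H}\lesssim H^\gamma$. Put $\|q\|_Q=\sup_Q|q|$.

*Step 1: A common event.* For each of the $J^d$ subcubes $B$, apply Lemma A.6 with $\ell=C_1\log(e/h)$. Take for $g$ the remainder $r_Q$ and each monomial of degree less than $\gamma$ in $(x-x_Q)/H$.

Choose $C_1$ so that the failure probability for $B$ is at most $\delta h^{d+1}/2$. Each $B$ belongs to only one $Q$ of side $Jh$. Summing over all dyadic cubes shows that all bounds hold together with probability at least $1-\delta$. Work on this event.

On $B$, the function $\pi$ is within $Ch^\alpha$ of a polynomial of degree less than $\alpha$. Each monomial $g$ therefore satisfies $\operatorname{dist}_\infty(\pi\circ g,V)\lesssim h^\alpha$. By linearity and equivalence of norms, every polynomial $q$ of degree less than $\gamma$ satisfies

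$$
\left|W^TA_B(W\circ q)-\operatorname{tr}\big(A_B\operatorname{diag}(vq)\big)\right|\lesssim\ell(h^\gamma+h^\alpha)\|q\|_Q. \tag{C.1}
$$

*Step 2: Identification of polynomials.* Let $\|q\|_Q=1$. Choose $x^*$ in the closure of $Q$ with $|q(x^*)|=1$, and a subcube $B$ whose closure contains $x^*$. After a smooth cutoff, on $B$ we have

$$
q=q(x^*)+\widetilde q,\qquad v=v(x^*)+\widetilde v,\qquad\|\widetilde q\|_{\kappa,h}\lesssim J^{-1},\qquad\|\widetilde v\|_{\kappa,h}\lesssim h^{\alpha\wedge1}.
$$

Since $\operatorname{tr}A_B=1$, part 2 of Lemma A.5 yields

$$
\left|\operatorname{tr}\big(A_B\operatorname{diag}(vq)\big)\right|\ge\mathfrak p/2-C\big(J^{-1}+h^{\alpha\wedge1}\big).
$$

Recall that $h\le1/J$. Fix $J$ so large that this error and the error in Equation C.1 sum to at most $\mathfrak p/4$. Then, for all $q$,

$$
\max_B\left|W^TA_B(W\circ q)\right|\ge(\mathfrak p/4)\,\|q\|_Q. \tag{C.2}
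$$

*Step 3: Coverage.* Since $\kappa\le\gamma$, we have $\|vr_Q\|_{\kappa,h}\lesssim H^\gamma$. Also $\operatorname{dist}_\infty(\pi\circ r_Q,V)\le\|r_Q\|_\infty\lesssim H^\gamma$. Lemmas A.5 and A.6 give

$$
\max_B\left|W^TA_B(Y-W\circ q_Q)\right|=\max_B\left|W^TA_B(\mu+\varepsilon+W\circ r_Q)\right|\lesssim\ell H^\gamma.
$$

The minimizer $\widehat q_Q$ satisfies the same bound. Applying Equation C.2 to $\widehat q_Q-q_Q$ shows that

$$
\|\widehat q_Q-\tau\|_Q\lesssim H^\gamma\log(e/H)
$$

for all resolved $Q$ simultaneously. At a point in no resolved cube, $\varrho(x)=1$ and the error is at most $L$. This proves part 1.

*Step 4: Optimality.* The dyadic cube of side $\varrho(x)/2$ containing $x$ is not resolved. It has a subcube $B$ of side $h=\varrho(x)/(2J)$ with $\omega(B)>h^\gamma$. Theorem 4.1 with $x'=x_B$ gives part 2. Part 3 follows from parts 1 and 2, since $\log(e/\varrho(x))\lesssim\log n$. ■

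## D Proofs for Results in Section 6

*Proof of Theorem 6.1.* The case $m=0$ is immediate. For $0<t\le\underline\omega(B)$, let $R_t=\{i:\chi_i<t/2\}$. If $R_t$ is nonempty, taking $j=|R_t|$ in Equation 6.2 gives $t\le t/2+|R_t|^{-1/2}$. Hence

$$
|R_t|\le4t^{-2}. \tag{D.1}
$$

*Part 1.* Let $\operatorname{tr}A=1$, and let $\xi_i$ be independent uniform signs. By Lemma A.2, the vectors $(\xi_ie_i^\alpha)_i$ and $(\xi_i\operatorname{sign}(A_{ii})e_i^\beta)_i$ lie in $C\mathcal F_\alpha$ and $C\mathcal F_\beta$. Averaging their bilinear form over the signs gives $\sum_i|A_{ii}|\chi_i\lesssim\mathfrak c(A)$. With $t=\underline\omega(B)$,

$$
1\le\sqrt{|R_t|}\,\|A\|_F+\frac2t\sum_i|A_{ii}|\chi_i\lesssim\frac{\mathfrak c(A)}t.
$$

*Part 2.* If $\alpha=\beta$, apply Lemma A.3 to the $j$ units with the smallest $\chi_i$. Use contrasts approaching the infimum in Equation 6.1, so that $\rho_\alpha=\rho_\beta$ approaches $\chi_{(j)}^{1/2}$. Then minimize over $j$.

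If $s\le1$, the function $(\mathfrak d_i^s-|x-x_i|^s)_+$ shows that $e_i^s\ge\mathfrak d_i^s$. Equality is attained by $z=\mathbf 1_i-\mathbf 1_{i'}$ for a nearest neighbor $i'$, or by $z=\mathbf 1_i$ if $\mathfrak d_i=h$. When $\alpha\vee\beta\le1$, the same contrast serves both exponents. Lemma A.3 applied to the $j$ smallest distances gives the claim.

*Part 3.* Take $\varphi$ as in Lemma B.1 and $t=\underline\omega(B)\wedge h^\gamma$. For $i\in I_B\setminus R_t$, put $a_i=e_i^\alpha$ and $b_i=t/(2a_i)\le e_i^\beta$. For all other units, put $a_i=b_i=0$. Draw independent uniform signs $\xi_i$. Let $S_i=2W_i-1$ and $Y_i\in\{-1,1\}$ satisfy

$$
\mathbb E[S_i\mid\xi]=c\varphi(x_i)a_i\xi_i,\qquad\mathbb E[Y_i\mid S_i,\xi]=\sigma\left\{\tfrac12c^2t\varphi(x_i)^2S_i-c\varphi(x_i)b_i\xi_i\right\}.
$$

For small $c$, Lemma A.2 and Hoeffding's lemma show that these laws belong to $\mathbf P$, with $\tau=\sigma c^2t\varphi^2$.

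Under each mixture the units are independent, and $\mathbb E[\xi_i\mid S_i]=c\varphi(x_i)a_iS_i$. For $i\notin R_t$, it follows that $\mathbb E[Y_i\mid S_i]=0$, so the law of that unit does not depend on $\sigma$. By Equation D.1, the remaining units contribute a Kullback–Leibler divergence of at most $Cc^4t^2|R_t|\lesssim c^4$. For small $c$, the argument in the proof of Theorem 4.1 applies.

The final statement follows from parts 2 and 3, the upper bounds in Theorems 4.2 and 5.1, and Step 4 of Appendix C. ■

*Proof of Corollary 6.2.* Let $\lambda=n^{-1/d}$, and first take a dyadic cube $B$ whose side exceeds a large multiple of $\lambda$. Then $m\asymp nh^d$. Bumps of radius $c\lambda$ give $\chi_i\gtrsim\lambda^{s_0}$.

Divide $B$ into a number of cells of order $nh^d$. Choose them of side $O(\lambda)$, each containing more points than the dimension of the polynomials of degree less than $\alpha\vee\beta$. Each cell supports a nonzero contrast with boundedly many entries that annihilates these polynomials. Scale it so that an entry of largest magnitude equals one. Taylor's theorem gives $[z]_s\lesssim\lambda^s$. Lemma A.3 and Theorem 6.1 now yield

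$$
\omega(B)\asymp\lambda^{s_0}+(nh^d)^{-1/2}.
$$

Smaller cubes contain $O(1)$ points and have $\omega(B)\gtrsim1$. Comparing these values with $h^\gamma$ proves the result. ■

*Proof of Corollary 6.3.* Put $r_*=r_0\wedge r_1$, and choose a dyadic $\lambda\asymp n^{-1/d}$. For a given $r>0$, choose a dyadic $h$ with $h^\gamma\asymp n^{-r}$. If $r<r_0$, then $\lambda/h\to0$.

*Upper bound.* Let $r<r_*$, and set $\iota=n^{-\vartheta}$ with $\vartheta=\max\{0,(r_*-s_0/d)/s_1\}$. The sample can be coupled to contain a Poisson process of constant intensity $cn$ with probability tending to one.

Partition the unit cube into cells of side $\lambda$. In one half of each cell, place a scaled copy of a fixed interpolation stencil for polynomials of degree less than $\alpha\vee\beta$. Call the cell good if a small fixed relative neighborhood of each stencil node contains a Poisson point, and the other half contains two points $x_i,x_{i'}$ at distance at most $\iota\lambda$. Cells are good independently, each with probability at least $c\iota^d$.

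In a good cell, let $L_j$ be the Lagrange polynomials of the selected stencil points. Their gradients are $O(1/\lambda)$ on the cell. The contrast

$$
z=\mathbf 1_i-\mathbf 1_{i'}-\sum_j\{L_j(x_i)-L_j(x_{i'})\}\mathbf 1_j
$$

annihilates the polynomials, and its stencil coefficients are $O(\iota)$. Taylor expansion at $x_i$ gives

$$
[z]_s\lesssim(\iota\lambda)^s+\iota\lambda^s\lesssim\lambda^s\iota^{s\wedge1}.
$$

The definition of $r_*$ implies $1-r_*/r_0-\vartheta d\ge0$. Thus $nh^d\iota^d$ exceeds $n^{2r}$ by a positive power of $n$. By Chernoff's inequality and a union bound, with probability tending to one, every dyadic cube of side $h$ contains at least $cnh^d\iota^d$ good cells. Lemma A.3 then gives

$$
\omega(B)\lesssim\lambda^{s_0}\iota^{s_1}+(nh^d\iota^d)^{-1/2}=o(h^\gamma).
$$

All dyadic cubes of side $Jh$ are resolved, so $\mathcal R\lesssim n^{-r}\log n$.

*Lower bound.* Fix one dyadic cube $B$ of side $h$. If $r>r_0$, then $m=o_p(n^{2r})$, so $\underline\omega(B)\ge n^{-r}$ with probability tending to one.

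It remains to treat $r_1<r<r_0$. Let $N_i=\{j\ne i:|x_j-x_i|<\lambda\}$ and

$$
\Lambda_i=\prod_{j\in N_i}\frac{c|x_j-x_i|}{\lambda},
$$

with $c$ small. Let $\varphi_0$ be a smooth bump supported in the open unit ball, with $\varphi_0(0)=1$. The function

$$
f(x)=\varphi_0\left(\frac{x-x_i}\lambda\right)\prod_{j\in N_i}\frac{(x-x_j)^T(x_i-x_j)}{|x_i-x_j|^2}
$$

equals one at $x_i$ and vanishes at all other design points. Applying the product inequality to smooth cutoffs of the factors gives $\|f\|_{s,\lambda}\lesssim\Lambda_i^{-1}$. Hence $e_i^s\gtrsim\lambda^s\Lambda_i$. For $s\le1$, we also have $e_i^s=\mathfrak d_i^s\ge(\lambda\Lambda_i)^s$. Together, these bounds give $\chi_i\gtrsim\lambda^{s_0}\Lambda_i^{s_1}$.

For every $p\in(0,d)$, boundedness of the density implies

$$
\mathbb E[\Lambda_i^{-p}\mid x_i]\le(1+C_p\lambda^d)^{n-1}=O(1).
$$

By Markov's inequality, the expected number of $i\in I_B$ with $\chi_i\le n^{-r}$ is

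$$
O\left(n^{1-rd/\gamma-p(r-s_0/d)/s_1}\right).
$$

Since $r>r_1$, this is $o(n^{2r})$ for $p$ close enough to $d$. Again $\underline\omega(B)\ge n^{-r}$ with probability tending to one.

In both cases, part 3 of Theorem 6.1 gives $\mathcal R\gtrsim n^{-r}$. Letting $r$ approach $r_*$ from either side completes the proof. ■
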